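# Worst-Case Growth of Pruned Tiling Networks under Error-Minimizing, Maximum-Margin Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The *tiling* algorithm and its extension *MTiling-real* build a threshold network one layer at a time. Each new layer can remove at least one classification error, and a local pruning step deletes the neurons that a layer does not need. We ask how far this guarantee improves when every neuron is trained optimally. We consider two categories, uniformly random choice of the next unfaithful class, and a trainer that first minimizes the number of errors and then maximizes the margin. On $n$ binary patterns the algorithm builds at most $n/2+1$ layers and $O(n^2)$ neurons. We show that both bounds are tight up to polylogarithmic factors. There are training sets that 14 neurons classify correctly, but on which the algorithm with pruning builds $\Omega(n/\log n)$ layers and $\Omega(n^2/\log^3 n)$ neurons with probability tending to one. We also show that pruning can itself cause the growth. On a second family of training sets, again with probability tending to one, the algorithm builds $O(\log^{10} n)$ neurons without pruning and $\Omega(n\log^3 n)$ neurons with it.

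## 1 Introduction

Constructive learning algorithms grow a network until it fits the training data, in the hope that its final size will reflect the difficulty of the task. Their convergence proofs promise only that some choice of weights removes one more error. When a large network results, it is natural to blame the heuristic that trains the individual neurons. This paper shows that for the tiling algorithm the blame can lie with the construction itself.

### 1.1 Tiling and Local Pruning

In the tiling algorithm of Mézard and Nadal [9], each layer has a *master* neuron that attempts the classification. *Ancillary* neurons are then added until the layer is *faithful*, meaning that patterns with different labels produce different outputs. Parekh, Yang and Honavar [12] extended the algorithm to real attributes and several categories. They leave open the design of approximately optimal trainers, and they connect imperfect training with the appearance of redundant neurons. As a remedy they prune every ancillary neuron that is not needed for faithfulness. In their experiments this reduced network size by as much as half [11, 12].

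### 1.2 Earlier Limits on Constructive Learning

Lin and Vitter [7] proved that finding a smallest consistent threshold network is NP-complete, as is finding an optimal perceptron. Such results do not bound what tiling builds when optimal perceptrons are supplied. Buhot and Gordon [3] used statistical mechanics to estimate the size of networks grown on random patterns by the *tilinglike* algorithm, which builds a parity machine with one hidden layer. Barak et al. [2] give an example on which layer-by-layer gradient training fails. The *pyramid* [5] and *sequential* [8] algorithms need only $O(n)$ neurons for $n$ patterns under the assumptions of their convergence proofs. We know of no earlier superlinear lower bound for tiling, and of no earlier bound on the harm that its pruning step can do.

### 1.3 Our Results

We give the algorithm a trainer that minimizes errors exactly and then maximizes the margin. For two categories and uniformly random choice of unfaithful classes we prove the following.

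- *The worst-case size is nearly quadratic.* On binary patterns the algorithm builds $O(n^2)$ neurons. With pruning it can build $\Omega(n^2/\log^3 n)$ neurons where 14 suffice, which is far more than one neuron per pattern.
- *A constant number of errors per layer is all that can be guaranteed.* In our examples each of $\Omega(n/\log n)$ consecutive pruned layers removes exactly eight errors.
- *Pruning can do great harm.* It can raise the size from $O(\log^{10}n)$ to $\Omega(n\log^3 n)$.

The lower bounds hold with probability tending to one, however ties between equally accurate classifications are broken. The idea is to make each pruned layer reproduce its own input almost exactly. We use the standard facts that a threshold function is monotone in each variable [10] and that adjacent examples with opposite labels constrain its weights (compare [1]).

Section 2 fixes the algorithm and the notation, and section 3 proves the upper bound. Section 4 describes the training sets. Section 5 follows the construction of one layer, and section 6 derives the lower bounds. Section 7 concludes with open problems.

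## 2 Preliminaries

### 2.1 Threshold Logic Units and Their Training

A *threshold logic unit* (TLU) outputs 1 if its net input $w_0+\sum_i w_iv_i$ is nonnegative, and 0 otherwise. Using $\pm1$ in place of $0,1$ would change nothing below. With two categories a winner-take-all pair compares two net inputs, and we treat it as a single TLU.

A training set is a list of $n$ labeled patterns. Repetitions are allowed and are counted; section 6.3 removes them.

A trainer is *optimal* if it returns a TLU with the fewest errors on the patterns it is given. It is *ideal* if, in addition, that TLU has the largest Euclidean margin among all TLUs with the same outputs on those patterns. The choice between equally accurate output assignments is arbitrary and may depend on the past.

### 2.2 The Algorithm

We use *MTiling-real* [12, Fig. 6 and section 4.3] with two categories. Layer $L$ receives the outputs of layer $L-1$, and layer 0 is the input. A *class* is a maximal set of patterns on which the neurons so far added to layer $L$ give the same outputs. A class is *unfaithful* if it contains both labels.

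1. Train the master neuron of layer $L$ on all patterns. Stop if it makes no errors.
2. While an unfaithful class exists, pick one uniformly at random and add an ancillary neuron trained on that class.
3. If pruning is used, examine the ancillary neurons in any order and delete each one whose removal leaves the layer faithful.
4. Continue with layer $L+1$.

### 2.3 Notation

We write $e_L$ for the number of errors of the master of layer $L$. For a binary vector $v$, $|v|$ is its number of ones and $v^i$ is $v$ with attribute $i$ complemented. The indicator of a condition $P$ is $[P]$. A neuron *selects* a set if its output is the indicator of that set or the complement of the indicator. A *copy* of attribute $i$ is a neuron that selects $\{v:v_i=1\}$.

**Lemma 1** *Let a TLU have input weights in $\{0,2,-2\}$, not all zero, and net input of absolute value at least 1 on a set $Q$ of binary patterns. Suppose that for each $i$ with $w_i\ne0$ it separates two patterns of $Q$ that differ only in attribute $i$. Then it is the unique maximum-margin separator for its outputs on $Q$.*

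**Proof:** Scale any competing separator so that its net inputs have absolute value at least 1. Each of the given pairs forces the corresponding weight to have the sign of $w_i$ and magnitude at least 2. So the given weight vector is the unique one of least norm, and any one pair then fixes the bias. □

A nonempty set $V$ of attributes *pins* $c$ in $Q$ if $c^i\in Q$ for all $i\in V$ and every pattern of $Q$ other than $c$ differs from $c$ somewhere in $V$. Apply Lemma 1 to the net input $1-2|\{i\in V:v_i\neq c_i\}|$. It shows that an ideal trainer that separates a pinned pattern $c$ from the rest of $Q$ returns a neuron selecting

$$\{v: v \text{ agrees with } c \text{ on } V\}.\tag{1}$$

## 3 An Upper Bound

**Theorem 1** *Suppose the trainer is optimal and layer $L$ has binary inputs. With or without pruning, the layers from $L$ onward number at most $e_L+1$ and contain at most $(e_L+1)(e_L+2)/2$ neurons. In particular, $n$ non-contradictory binary patterns lead to at most $n/2+1$ layers and $(n+2)(n+4)/8$ neurons.*

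**Proof:** Sum, over all classes, the number of patterns with the minority label. The sum is at most $e_L$ once the master is in place, and splitting a class never increases it. A TLU can separate any one binary vector from all others. An optimal neuron therefore makes fewer errors on an unfaithful class than the minority count of that class, so adding it lowers the sum. Hence layer $L$ has at most $e_L$ ancillary neurons.

Next we recall the argument of [9]. Let $v$ be the output vector of layer $L$ on a misclassified pattern. By faithfulness, every pattern with output $v$ is misclassified. The function that reverses the master at $v$ and agrees with it elsewhere is a threshold function, so $e_{L+1}<e_L$. Summing over the layers gives the first claim. The second follows from $e_1\le n/2$. □

## 4 The Training Sets

The patterns that the master misclassifies will be called *centers*, and each is surrounded by heavily repeated *guards*. The guards allow a new master to correct only one center, called a *load*. For every attribute except the one that holds the previous master's output, there are centers called *probes* that force the new layer to copy that attribute. The other centers, called *anchors*, *triggers* and *decoys*, control the order of events.

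### 4.1 Construction

Let $m$ be sufficiently large, and put $D=\binom{2m}{m}$ and $R=36m$. Choose $h\in\{4,m\}$ and a prime $p$ with

$$(h+5)R\le p,\qquad (h+4)p<D,$$

and put $r=\lceil p/m\rceil$. There are $N=4m+2+hp$ binary attributes:

- a bit $s$ and a *gate* bit $g$;
- an *address* $x\in\{0,1\}^{2m}$ and a *tag* $t\in\{0,1\}^{2m}$;
- a vector $f$ of *flags*, indexed by $\{1,\dots,h\}\times\mathbb Z_p$.

**Addresses.** Assign one *site* to each flag and $r$ sites to each tag attribute. Each site $z$ is a distinct address with $|z|=m$, and $a(z)$ denotes the attribute to which it is assigned. There are at most $(h+4)p$ sites. Let $z_0$, the *home* address, be one further address with $|z_0|=m$.

**Trigger words.** Fix $8m+1$ distinct tags with three ones each. These are a word $\tau_a$ for each address attribute $a$, a word $\tau_g$, and $6m$ *delay words*.

**Lines.** A *line* is a set of flags $\{(j,u+jd):1\le j\le h\}$, where $u,d\in\mathbb Z_p$. We call $d$ its slope. Since $p>h$ is prime, two distinct lines share at most one flag.

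**Decoys.** Each site, and also $z_0$, receives $R$ decoys. A decoy has a line and a tag, chosen as follows.

- Different decoys have different lines.
- A decoy's tag has three ones and is not a trigger word. Decoys at the same address have different tags.
- Every decoy at a site $z$ has the value 1 in attribute $a(z)$.

These choices are possible. There are $\binom{2m-1}{2}\ge R+8m+1$ tags with three ones and a prescribed one. The site of flag $(j,v)$ uses the lines through that flag with slopes $(j-1)R,\dots,jR-1$. The slopes from $hR$ to $p-1$ supply at least $5pR$ more lines, which is enough for the other $(2mr+1)R$ decoys. In all there are at most $(h+5)pR$ decoys.

Table 1 lists the centers. Each center $c$ has a set $U(c)$ of attributes and a multiplicity.

*Table 1: The centers.*

| Center | $s$ | $x$ | $g$ | $t$ | Flags set to 1 | $U(c)$ | Multiplicity |
|---|---|---|---|---|---|---|---|
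| load ($D$ of them) | 0 | $z_0$ | 0 | any word with $m$ ones | none | $x,t$ | 8 |
| decoy | 0 | its address | 1 | its tag | its line | $x,t$, its line | 3 |
| site probe, one per site $z$ | 0 | $z$ | 0 | 0 | none | $x,a(z)$ | 1 |
| home probe, one per $a\in x\cup\{g\}$ | 0 | $z_0$ | 0 | $\tau_a$ | none | $t,a$ | 1 |
| anchor (two) | 1 | 0 | 0 | $1^{m+1}0^{m-1}$ or $0^{m-1}1^{m+1}$ | none | the ones of its tag | 2 |
| address trigger, one per $a\in x$ | 1 | 0 | 0 | $\tau_a$ | none | $t$ | 3 |
| delay trigger ($6m$ of them) | 1 | 0 | 0 | a delay word | none | $t$ | 2 |
| gate trigger | 1 | 0 | 0 | $\tau_g$ | none | $t$ | 1 |

The training set $S$ contains each center with its multiplicity and with label $1-s$. For each center $c$ and each $i\in U(c)$ it also contains 18 occurrences of the *guard* $c^i$, with label $s$. A pattern that guards several centers occurs 18 times for each of them.

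A center and its guards form a *cluster*. The *twin* of a probe is its guard along $a(z)$ for a site probe, and along $a$ for a home probe. A probe and its twin form a *pair*. Every attribute other than $s$ is the only difference within at least one pair.

### 4.2 A Small Network

**Lemma 2** *$S$ is non-contradictory, and a network with 13 hidden TLUs in one layer and one output TLU classifies it correctly.*

**Proof:** Let $\omega=|x|+g+|t|+|f|$. Centers with $s=0$ have $\omega\in\{m,\,m+3,\,m+4+h,\,2m\}$, and centers with $s=1$ have $\omega\in\{3,\,m+1\}$. Neither set contains two consecutive integers, and the value of $\omega$ at a guard differs by one from its value at the center. So the label is a function of the integer $\omega+3ms$ that changes value at most $8+1+4=13$ times. Use one hidden TLU for each change, and threshold their alternating sum. □

### 4.3 Clashing Centers

A *$k$-state* is obtained from $S$ by setting $s=1$ in all occurrences of $k$ loads. These patterns are *corrected* and no longer count as loads or centers. Their former guards remain. Thus $S$ is a 0-state, and in any state the bit $s$ differs from the label exactly on the centers.

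Let $Q$ be part of a state, containing all or none of the occurrences of each pattern. The *gain* of a TLU on $Q$ is the number of occurrences of centers that it classifies correctly, minus the number of other occurrences that it misclassifies. Minimizing errors is the same as maximizing gain.

Two centers in $Q$ *clash at $i$* if both have a guard along $i$ in $Q$ and one of the following holds:

- they have equal labels and differ in attribute $i$;
- they have different labels and agree in attribute $i$.

**Lemma 3** *The gain of a TLU on $Q$ is at most the total multiplicity of some set of pairwise non-clashing centers. Equality requires that it classify correctly exactly those centers and all the non-centers of $Q$.*

**Proof:** Call a center *clean* if it and all its guards in $Q$ are classified correctly. A correctly classified center that is not clean contributes, together with its guards, at most $8-18<0$. So the gain is at most the total multiplicity of the clean centers, with equality only as stated.

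If $c$ is clean and its guard $c^i$ is in $Q$, then $w_i>0$ when $c_i$ equals the label of $c$, and $w_i<0$ otherwise. Clashing centers demand opposite signs, so they cannot both be clean. □

When all guards are present, Table 1 gives the following clashes.

- **(C1)** Any two centers among the loads, decoys and home probes clash at each tag attribute in which they differ. Any two among the loads, decoys and site probes clash at each address attribute in which they differ. A site probe clashes at $a(z)$ with every decoy at its own site $z$. So two centers with $s=0$ always clash, except possibly when one is a site probe and the other a home probe.
- **(C2)** Any two triggers clash. A trigger clashes with an anchor at a tag attribute where the anchor has a one and the trigger a zero.
- **(C3)** A load clashes with an anchor at a common one of their tags. It clashes with a trigger at a common zero of their tags.

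**Lemma 4** *On a $k$-state with $k<D$, an optimal master outputs $s$ on every pattern except one load, which it classifies correctly.*

**Proof:** By (C1) and (C3), a non-clashing set that contains a load contains nothing else. A non-clashing set without a load has total multiplicity at most 3 among centers with $s=0$ and at most 4 among those with $s=1$. So the gain is at most 8. The threshold function $s\vee[v=c]$ attains gain 8 for any load $c$. The equality case of Lemma 3 completes the proof. □

## 5 The Construction of One Layer

Put

$$\varepsilon=(2m+2)2^{-6m}+De^{-8m}+2m(h+5)pR\,(h/r)^{h-1}.$$

**Lemma 5** *Let the trainer be ideal, and let the inputs to a layer form a $k$-state with $k+1\le D/4$. With probability at least $1-\varepsilon$ both of the following hold.*

*(a) After pruning, the layer consists of its master and one copy of each attribute other than $s$. Its outputs form a $(k+1)$-state, up to reordering and complementing attributes.*

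*(b) Before pruning, the layer has $O(hpR)$ neurons. One of them selects $\{|t|>m\}$. Another selects a set that coincides with $\{|t|\ge m\}$ on the patterns with $x=z_0$.*

### 5.1 Proof of Lemma 5

By Lemma 4 the master corrects one load, which from now on we count as corrected. The master divides the patterns into *side 0* and *side 1* according to its output.

A center is *live* while its class is unfaithful, and it is *retired* afterwards. Every unfaithful class contains a live center. An attribute is *copied* once the layer contains a copy of it. *Phase 1* lasts until $g$ is copied, and *phase 2* is the remainder.

We follow the layer until it is faithful or one of four bad events occurs.

- **(B1)** Side 0 is picked $6m$ times before side 1 is first picked.
- **(B2)** The last delay trigger is retired while a load is live or an address attribute is uncopied.
- **(B3)** All decoys at some address are retired in phase 1.
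- **(B4)** $h-1$ flags of some decoy's line are copied while a tag attribute is uncopied.

We prove by induction on the picks that each new neuron is one of those described below, and that the following invariants hold.

- **(I1)** The class of a live center contains all its guards along uncopied attributes. There are two exceptions: loads lose their guards with $|t|=m+1$ in case 1, and a home probe loses its guards along $t$ when it is *released* in case 2.
- **(I2)** In phase 1 no tag attribute or flag is copied. The live centers on side 1 lie in one class, and so do the live loads. For each address, its live decoys and unreleased probes lie in one class.

Both invariants hold initially. A copy of any attribute preserves (I1), and a copy of an address attribute preserves (I2). For each other neuron we identify the patterns that it selects, and preservation follows from that description.

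Two centers in one class differ only in uncopied attributes. So by (I1) the clashes in (C1) and (C2) persist within a class, apart from the two exceptions. We will also use the fact that all patterns in the clusters of decoys, probes and triggers have $|t|\le4$.

**Phase 1.** Let $Q$ be the class that is picked. Unless (B3) has occurred, an unreleased probe shares its class with a live decoy. The following six cases are therefore exhaustive.

*Case 1: $Q$ contains the anchors.* This is the first pick on side 1. By (C2) and Lemma 3 the gain is at most 4, and gain 4 requires separating exactly the two anchors from the rest of $Q$. The net input $2m+1-2|t|$ does this. Every tag attribute is a one of some anchor, so Lemma 1 applies. The new neuron, which we call $\sigma$, selects $\{|t|>m\}$. It retires the anchors and removes the guards with $|t|=m+1$ from the class of the loads.

*Case 2: $Q$ contains live triggers and $\sigma$ is present.* By (C2) the trainer separates one live trigger of greatest multiplicity from the rest of $Q$. Let $\tau$ be its tag. The tag attributes pin it, so by (1) the neuron selects $\{t=\tau\}$.

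If $\tau$ is a delay word, the neuron selects only the trigger. If $\tau=\tau_a$, it also selects the home probe for $a$ and its twin, and nothing else. That pair becomes a class, and we say that the probe is *released*. The multiplicities ensure that address triggers are retired first, then delay triggers, and the gate trigger last.

*Case 3: $Q$ is the pair of a released home probe for $a$.* The set $\{a\}$ pins the probe, so the neuron is a copy of $a$.

*Case 4: $Q$ contains live loads and $\sigma$ is absent.* Nothing has been copied yet. By (C1) the trainer separates one load from the rest of $Q$. The address and tag attributes pin that load, and the neuron selects no other pattern of the training set.

*Case 5: $Q$ contains live loads and $\sigma$ is present.* Each live load still clashes with every non-load center of $Q$. For a decoy or home probe, use a tag attribute where the load has a one and the other center a zero. For a site probe, use an address attribute. The non-loads alone yield gain at most 3. So the gain is at most eight times the number of live loads, with equality only if exactly these loads are separated from the rest of $Q$.

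Let $d(x)$ be the number of uncopied address attributes in which $x$ differs from $z_0$, and consider the net input

$$2|t|-(2m-1)-2d(x).$$

Every pattern of $Q$ has $|t|\le m$ and agrees with $z_0$ on the copied address attributes. So this odd integer is positive on $Q$ exactly at the live loads.

Since (B1) has not occurred, more than $D-D/4-6m>D/2$ loads are live. Each tag attribute is therefore a one of some live load, and the corresponding guard is in $Q$. The guards along uncopied address attributes are also in $Q$. By Lemma 1 the trainer returns this neuron, which we call $\beta$. It retires all remaining loads and selects only patterns with $|t|\ge m$.

*Case 6: $Q$ contains a live decoy and no live load.* By (C1), a non-clashing set is a single decoy, of multiplicity 3, or consists of at most two probes, of total multiplicity at most 2. So the trainer separates one decoy $c$ from the rest of $Q$.

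Let $V$ be the set of uncopied attributes in $U(c)$. It includes at least two flags of the line of $c$. Only patterns in the cluster of $c$ have two such flags set to 1, because distinct lines share at most one flag. Hence $V$ pins $c$, and the neuron selects only patterns in that cluster. It retires $c$ and affects no other cluster.

**Phase 2.** The gate is copied only after the gate trigger is retired. Unless (B2) has occurred, all address attributes are then copied, and the only live centers are decoys and site probes. The only patterns on side 0 with $g=0$ and with a given site as address are the probe of that site and its twin. There are two cases.

*Case 7: $Q$ is the pair at a site $z$.* The neuron is a copy of $a(z)$, as in case 3.

*Case 8: $Q$ contains a live decoy.* All centers of $Q$ are decoys at one address, and they clash pairwise at tag attributes. So the trainer separates one decoy $c$ from the rest of $Q$. If at least two flags of its line are uncopied, the argument of case 6 applies.

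Otherwise all tag attributes are copied, since (B4) has not occurred. The patterns of $Q$ then share $x$, $g$ and $t$ with $c$, so they are $c$ and its guards along uncopied flags. As $Q$ is unfaithful, there is exactly one such flag, and the neuron is a copy of it.

This completes the induction.

**Probability of the bad events.** Suppose that at each step we name some unfaithful classes, using only the past. Given that the next pick is one of them, it is uniform among them. We bound the probability that each bad event is the first to occur.

For (B1), there are exactly two unfaithful classes before $\sigma$ is added. The probability is at most $2^{-6m}$.

For (B2), consider the moment when the last address trigger is retired. Each uncopied address attribute has a released pair, and any live loads form one class. Each of these at most $2m+1$ classes stays unfaithful until it is picked, and one pick disposes of it. The probability that a given one is passed over during $6m$ picks of the trigger class is at most $2^{-6m}$.

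For (B3), call a class *leading* if it contains the live centers of side 1 or, once these are retired, if it is the pair of the home probe for $g$. Phase 1 ends after $8m+3\le9m$ picks of the leading class. To exhaust the decoys at a given address, their class must be picked $36m$ times before then. By Hoeffding's inequality [6], this has probability at most

$$\Pr\{\mathrm{Bin}(45m,\tfrac12)\ge36m\}\le e^{-2(13.5m)^2/(45m)}\le e^{-8m}.$$

There are at most $D$ addresses to consider.

For (B4), fix a decoy and a tag attribute $a$. In phase 2, while $a$ is uncopied and no bad event has occurred, flags are copied only in case 7. At most $h$ classes would copy a flag of the decoy's line, whereas $r$ classes would copy $a$. So $h-1$ of those flags are copied before $a$ with probability at most $(h/r)^{h-1}$. There are at most $2m(h+5)pR$ choices of decoy and attribute.

The four bounds sum to at most $\varepsilon$.

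**The completed layer.** Suppose that no bad event occurs, and let $a\ne s$ be an attribute. Take a pair that differs only in $a$. Its members have different labels. The master does not separate them, and the only neuron in cases 1–8 that does is a copy of $a$.

The faithful layer therefore contains a copy of $a$, and pruning cannot delete it. There is only one such copy, since afterwards $a$ is constant on every class. The master and the copies together output a $(k+1)$-state, which is faithful. So every other ancillary neuron is deleted when it is examined. This proves (a).

Before pruning, the layer consists of:

- the master and the neurons $\sigma$ and $\beta$;
- $N-1$ copies and $8m+1$ neurons from case 2;
- fewer than $6m$ neurons from case 4;
- at most one further neuron per decoy.

The total is $O(hpR)$. The neurons $\sigma$ and $\beta$ are the two required in (b). □

### 5.2 Example

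A small example shows why decoys are needed. Use attributes $(t_1,t_2,a)$. On side 1, put a trigger at $000$ with guards $100$ and $010$. On side 0, put a probe at $000$ with guards $100$ and $010$ and twin $001$.

If side 1 is picked first, the new neuron selects $\{t_1=t_2=0\}$. This leaves the class $\{000,001\}$ on side 0, and training on it copies $a$. If side 0 is picked first, the neuron selects $\{000\}$. It separates the probe from its twin, and $a$ is never copied. In $S$, the decoys absorb such early picks until the probes have been isolated in their pairs.

## 6 The Size of the Constructed Networks

Reordering or complementing inputs changes neither error counts nor margins, so Lemma 5 can be applied to successive layers. With probability at least $1-D\varepsilon$, the algorithm with pruning builds at least $\lfloor D/4\rfloor$ layers of exactly $N$ neurons each. Each of these layers removes exactly eight errors.

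Every cluster has $O(m)$ occurrences, and the cluster of a load has $\Theta(m)$. Hence, if $hpR=O(D)$, then

$$n=\Theta(mD)\quad\text{and}\quad m=\Theta(\log n).\tag{2}$$

Since $D\le4^m$, the first two terms of $\varepsilon$ contribute $o(1)$ to $D\varepsilon$.

### 6.1 Nearly Quadratic Growth

**Theorem 2** *There are arbitrarily large two-category training sets of $n$ binary patterns, with $\Theta(n/\log^2n)$ attributes, that a network of 14 TLUs classifies correctly and that have the following property. For every ideal trainer, with probability $1-o(1)$ the algorithm with pruning builds $\Omega(n/\log n)$ layers and $\Omega(n^2/\log^3n)$ neurons.*

**Proof:** Take $h=4$ and a prime $p$ between $D/m$ and $2D/m$. The conditions of section 4.1 hold for large $m$, and $hpR=O(D)$. Since $r\ge D/m^2$, the third term of $\varepsilon$ contributes $O(m^7/D)$ to $D\varepsilon$. So $D\varepsilon\to0$.

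The algorithm thus builds at least $\lfloor D/4\rfloor$ layers of $N=\Theta(D/m)$ neurons each. The bounds follow from (2), and Lemma 2 supplies the small network. □

Every ancillary neuron retained in these layers is indispensable for faithfulness. The result would therefore be the same if pruning kept a smallest possible faithful subset of the ancillary neurons.

### 6.2 The Cost of Pruning

**Theorem 3** *There are arbitrarily large two-category training sets of $n$ binary patterns, with $O(\log^4n)$ attributes, that a network of 14 TLUs classifies correctly and that have the following property. For every ideal trainer, each of these statements holds with probability $1-o(1)$.*

*(a) Without pruning, the algorithm reaches zero errors with $O(\log^{10}n)$ neurons.*

*(b) With pruning, it builds $\Omega(n/\log n)$ layers and $\Omega(n\log^3n)$ neurons.*

**Proof:** Take $h=m$ and a prime $p$ between $m^3$ and $2m^3$. The conditions of section 4.1 hold for large $m$, with $hpR=O(m^5)$ and $N=\Theta(m^4)$. Now $r\ge m^2$, so the third term of $\varepsilon$ contributes $O(4^m m^6 m^{-(m-1)})=o(1)$ to $D\varepsilon$. Part (b) follows from (2), as in Theorem 2.

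For (a), apply Lemma 5 to the first layer. With probability at least $1-\varepsilon$ it has $O(m^5)$ neurons. These include the master $\mu$, the neurons $\sigma$ and $\beta$, and copies of all address attributes. Orient $\sigma$ and $\beta$ so that they output 1 on the sets they select. The function

$$\mu\ \vee\ \bigl(\beta\wedge\neg\sigma\wedge[x=z_0]\bigr)$$

is the disjunction of one output of this layer with a conjunction of literals in the others. It is therefore available to the next master as a threshold function.

On side 0 this function outputs 1 exactly when $x=z_0$ and $|t|=m$, that is, exactly on the loads. On side 1 it outputs 1 everywhere. Its only errors are the centers other than loads, whose total multiplicity is $O(m^5)$. Hence $e_2=O(m^5)$, and Theorem 1 bounds the rest of the network by $O(m^{10})$ neurons. □

The neurons $\sigma$ and $\beta$ are redundant for faithfulness, yet they let the next master correct all the loads at once. With pruning, the algorithm finds such a pair in each of $\lfloor D/4\rfloor$ layers and deletes it every time.

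### 6.3 Removing Repeated Patterns

Theorems 2 and 3 also hold for sets of distinct patterns if one real attribute $y$ is added. Give all occurrences distinct values of $y$. Place the occurrences of centers in $(-1,1)$. Of the 18 occurrences of each guard, place nine below $-1$ and nine above $1$. Only the first layer sees $y$, so it suffices to check Lemmas 3 and 1 for that layer.

In Lemma 3, call a center clean if at least one of its occurrences is classified correctly and each of its guards in $Q$ has fewer than nine misclassified occurrences. Suppose an occurrence of $c$ is classified correctly, the guard $c^i$ is in $Q$, and $w_i$ lacks the required sign. Then one of the two groups of nine occurrences of $c^i$ is entirely misclassified, whatever the weight on $y$. So clean centers force the same signs as before. Since $8-9<0$, the bound on the gain and its equality case are unchanged.

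In every use of Lemma 1, the two adjacent patterns are a center and its guard. The point that agrees with the guard but has the center's value of $y$ is a convex combination of two occurrences of the guard. So the bound $|w_i|\ge2$ still holds, and the maximum-margin neuron gives $y$ weight zero. The first layer therefore has the same outputs as before.

## 7 Conclusions

For two categories and binary patterns, we have determined the worst-case depth and size of pruned tiling networks under ideal training up to factors of $O(\log n)$ and $O(\log^3 n)$ respectively. A trainer that is optimal for each neuron separately does not ensure a near-minimal network, or even a network of linear size. Moreover, faithfulness is an unsafe criterion for pruning, since it ignores how useful a neuron is to the next master.

Our lower bounds rely on maximum-margin weights and on the random choice of classes. They are worst-case statements and do not predict the behavior of the thermal perceptron [4] on practical data. Several questions remain.

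- *The logarithmic gaps.* Can an optimally trained tiling network have $\Omega(n)$ layers or $\Omega(n^2)$ neurons?
- *Few attributes.* Theorem 2 uses $\Theta(n/\log^2n)$ attributes, and Theorem 3 gives only slightly superlinear size with polylogarithmically many. Is nearly quadratic size possible with polylogarithmically many attributes?
- *Safer variants.* Does some rule for choosing classes, or pruning a layer only after the next master has been trained, guarantee $O(n)$ neurons?
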